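# The query complexity of Cournot-Nash equilibria for Lipschitz costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cournot-Nash equilibria exist for every continuous cost, and Blanchet and Carlier showed how to compute them in special cases. We determine how many evaluations of the cost a randomised algorithm needs, in the worst case, to reach average regret $\varepsilon$. Types are uniform in $[0,1]^k$ and strategies lie in $[0,1]^d$. Suppose that the cost is $1$-Lipschitz in the type, in the strategy and, for the $1$-Wasserstein distance, in the distribution of strategies, on which it may depend nonlinearly. Then the answer is $\exp(\varepsilon^{-a+o(1)})$ with $a=\max\{\min(k,d),\,2d/(d+2)\}$. For the quadratic transport cost plus a Lipschitz interaction, the exponent is $\max\{d/2,\,2d/(d+2)\}$, hence $2/3$ in dimension one. If the interaction is also convex in the strategy, polynomially many evaluations suffice when best replies are $1$-Lipschitz in the distribution, whereas any larger constant gives the exponent $d/2$.

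**Keywords:** Cournot-Nash equilibria, query complexity, best-reply iteration, Monge-Kantorovich problem.

## 1. Introduction

In the games of Schmeidler [24] and Mas-Colell [19], an agent of type $\theta$ who plays $x$ pays $F(\theta,x,\nu)$, where $\nu$ is the distribution of strategies in a continuum of agents. Blanchet and Carlier [8] derived the Cournot-Nash equilibria of such games as limits of mixed Nash equilibria, for costs that are Lipschitz in all three variables. One motivation is the hope that the limit game is easier to solve.

Drawing on [9, 10], they support this hope with three numerical approaches: a differential equation in dimension one, a variational principle for symmetric interactions, and best-reply iteration under a contraction condition. Best-reply iteration has since been adapted to other settings [5, 21], and monotone games can be treated as variational inequalities [7]. We ask what can be computed without a potential, monotonicity or contraction.

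For finite-dimensional problems, the obstacle is well known. Hirsch, Papadimitriou and Vavasis [14] proved that approximate Brouwer fixed points require exponentially many evaluations, even for maps that expand only slightly; see [2, 12] for recent developments. Babichenko [4] and Rubinstein [23] obtained exponential randomised lower bounds for games with many players. Closest to our setting, Goldberg and Katzman [13] did so for binary-action games in which each player has a small influence.

These results concern finite strategy sets and non-anonymous players, and they do not identify the role of the dimensions $k$ and $d$. Nor do the usual upper bounds. For identical players, discretising the space of measures gives the exponent $d$, and sampling as in [1, 3, 18] suggests the exponent $2$. The true exponent $2d/(d+2)$ is smaller than both.

This article has two aims:

- to give matching exponents for the Lipschitz costs of [8, Section 4], and for separable costs with a quadratic transport term and a Lipschitz interaction (Theorems 2.3 and 2.4),
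- to show that the constant $1$ in the contraction condition of [10, Theorem 5.1], which underlies [8, Section 5.3], cannot be increased for any efficient method based on evaluations of the cost (Theorem 2.5).

We know of no earlier matching bounds for these classes. Our hard games are separable but depend nonlinearly on $\nu$. We make no claim of hardness for pairwise interactions, and we do not treat local congestion. The upper bounds count evaluations only.

Section 2 states the results. Section 3 proves the general upper bounds. Section 4 constructs a path that is hard to follow, and Section 5 plants it in a game. Section 6 treats best-reply iteration.

## 2. Approximate Cournot-Nash equilibria

Let $X=[0,1]^d$ with $d\ge1$, and let $\Theta=[0,1]^k$ carry the Lebesgue measure $\mu$. For $k=0$, the space $\Theta$ is a point and the players are identical. We write $|\cdot|$ for the Euclidean norm, $\Pi(\mu,\nu)$ for the set of transport plans, and $\mathcal W_1$ for the $1$-Wasserstein distance on $\mathcal P(X)$.

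**Definition 2.1 (Approximate equilibrium).** The *regret* of $\gamma\in\Pi(\mu,\nu)$ is
$$R(\gamma)=\int F(\theta,x,\nu)\,d\gamma-\int\min_{x\in X}F(\theta,x,\nu)\,d\mu .$$
We call $\gamma$ an *$\varepsilon$-equilibrium* if $R(\gamma)\le\varepsilon$.

Cournot-Nash equilibria are the plans with zero regret. The regret is also the quantity estimated in the proof of [8, Theorem 4.1].

**Definition 2.2 (Query complexity).** A *query* at $\nu\in\mathcal P(X)$ returns the whole function $F(\cdot,\cdot,\nu)$. For a class $\mathcal F$ of costs, $Q(\mathcal F,\varepsilon)$ is the least number of queries with which a randomised adaptive algorithm returns an $\varepsilon$-equilibrium with probability at least $1/2$, for every $F\in\mathcal F$.

One step of best-reply iteration thus takes one query. We consider three classes.

- $\mathcal L_{k,d}$ consists of the costs that are $1$-Lipschitz in each of $\theta$, $x$ and $\nu$.
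- $\mathcal S_d$, for $k=d$, consists of the costs $\frac12|\theta-x|^2+V(\nu,x)$ with $V$ $1$-Lipschitz in each variable.
- $\mathcal C_d(\lambda)$ consists of the costs in $\mathcal S_d$ for which every $V(\nu,\cdot)$ is convex and the best reply $T_\nu(\theta)$ satisfies
$$\|T_\nu-T_{\nu'}\|_{L^1(\mu)}\le\lambda\,\mathcal W_1(\nu,\nu'). \tag{2.1}$$

Throughout, $\varepsilon$ is sufficiently small, and
$$L=\log(1/\varepsilon),\qquad \alpha=\frac{2d}{d+2}.$$
The positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $k$, $d$ and $\lambda$.

**Theorem 2.3 (Lipschitz costs).** *Let $Q=Q(\mathcal L_{k,d},\varepsilon)$.*

1. *If $k\ge d$, then $\log Q\asymp\varepsilon^{-d}$.*
2. *If $2\le k<d$, then $\log Q\asymp\varepsilon^{-k}L$.*
3. *If $k\in\{0,1\}$ and $k<d$, then $c\,\varepsilon^{-\alpha}L\le\log Q\le C\varepsilon^{-\alpha}L^{1+\alpha}$.*

In particular, for $d\ge2$, one dimension of heterogeneity leaves the exponent unchanged.

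**Theorem 2.4 (Quadratic transport cost).** *Let $Q=Q(\mathcal S_d,\varepsilon)$. If $d\ge3$, then $\log Q\asymp\varepsilon^{-d/2}L$. If $d\le2$, then $c\,\varepsilon^{-\alpha}L\le\log Q\le C\varepsilon^{-\alpha}L^{1+\alpha}$.*

To state the last result, recall the hypotheses of [10, Theorem 5.1] for uniform $\mu$. The function $V(\nu,\cdot)$ is smooth, best replies are interior, and
$$D^2V\ge\lambda_0I>0,\qquad \det(I+D^2V)\le M_0,\qquad \int_X|\nabla V(\nu,x)-\nabla V(\nu',x)|\,dx\le C_0\mathcal W_1(\nu,\nu').$$
The proof given there yields (2.1) with constant $M_0C_0/(1+\lambda_0)$. Best-reply iteration converges when this ratio is less than $1$.

**Theorem 2.5 (The contraction threshold).** *Let $Q=Q(\mathcal C_d(\lambda),\varepsilon)$. Then $Q\le CL$ if $0\le\lambda<1$, and $Q\le CL/\varepsilon$ if $\lambda=1$. If $\lambda>1$, then*
$$c\,\varepsilon^{-d/2}\le\log Q\le C\varepsilon^{-d/2}L .$$
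*The lower bound already holds for costs that satisfy the above hypotheses with $M_0C_0/(1+\lambda_0)\le\lambda$.*

The bounds for $\lambda\le1$ are standard and are included for comparison.

## 3. Upper bounds via the Monge-Kantorovich problem

In all three classes, $F$ is $(1+\sqrt d)$-Lipschitz in $x$ and $1$-Lipschitz in $\nu$. We show that some approximate equilibrium uses few strategies, and then search for it.

**Theorem 3.1 (Equilibria with few strategies).** *Let $F$ belong to $\mathcal L_{k,d}$ or $\mathcal S_d$, and replace $\mu$ by the uniform measure on $J$ types $\theta_1,\dots,\theta_J$. For every integer $n\ge\max(J,2)$, there is a plan with at most $9n$ atoms and regret at most $Cn^{-1/2-1/d}\log n$.*

The exponent $1/2+1/d=1/\alpha$ is that of stratified Monte Carlo integration [6]. To accommodate heterogeneous types, we replace sampling by the projection of a Gaussian vector on a transport polytope. We count the atoms of this projection with the degrees-of-freedom formula used in statistics [20].

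*Proof.* Partition $X$ into at most $n$ cubes of diameter $h\le Cn^{-1/d}$. Take an $n^{-2}$-net $X_0$ of $X$ with at most $Cn^{2d}$ points, and put
$$I=\{1,\dots,J\}\times X_0,\qquad \ell=\sqrt{2\log(2|I|)}\le C\sqrt{\log n},\qquad \sigma=\ell/n .$$
Let $\Gamma\subset\mathbb R^I$ be the polytope of nonnegative arrays with row sums $1/J$. We view its elements $\pi$ as plans, with second marginals $\nu_\pi$. For $p\in\Gamma$, let $K(p)$ consist of the $\pi\in\Gamma$ such that $\nu_\pi$ and $\nu_p$ give the same mass to each cube.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^I$. For $f\in\mathbb R^I$, set
$$\pi=\operatorname{Proj}_{K(p)}(p+\sigma\xi-nf),\qquad \Phi=\big(F(\theta_\tau,x,\nu_\pi)\big)_{(\tau,x)\in I},$$
where the projection is Euclidean.

An element of $K(p)$ can be turned into an element of $K(p')$ by moving mass at most $\|p-p'\|_1$ between cubes, without changing types. Hence $K(p)$ is continuous in $p$ for the Hausdorff distance, and $\pi$ is continuous in $(p,f)$. By Brouwer's theorem, the map
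$$(p,f)\mapsto\big(\operatorname{Proj}_\Gamma(p-f),\ \mathbb E\Phi\big)$$
has a fixed point in $\Gamma\times[-\|F\|_\infty,\|F\|_\infty]^I$. Fix it. Then $f=\mathbb E\Phi$, and $p$ minimises $\langle f,\cdot\rangle$ on $\Gamma$. Therefore
$$R(\pi)\le\langle f,\pi-p\rangle+2\|\Phi-f\|_\infty+Cn^{-2}. \tag{3.1}$$

Since $p\in K(p)$, the variational inequality for the projection gives $n\langle f,\pi-p\rangle\le\sigma\langle\xi,\pi-p\rangle$. Also $\mathbb E\langle\xi,\pi\rangle\le\mathbb E\|\xi\|_\infty\le\ell$. So the first term on the right of (3.1) has expectation at most $\ell^2/n^2$.

Let $s$ be the number of atoms of $\pi$. Near almost every $\xi$, the point $\pi$ stays in the relative interior of one face of $K(p)$. Its derivative is then $\sigma$ times the orthogonal projection on the direction of that face. As $K(p)$ is defined by nonnegativity and at most $2n$ equations, this face has dimension at least $s-2n$. Gaussian integration by parts yields
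$$\sigma\,\mathbb E(s-2n)\le\mathbb E\operatorname{div}_\xi\pi=\mathbb E\langle\xi,\pi\rangle\le\ell .$$
Thus $\mathbb Es\le3n$.

For $\xi'$ near such a $\xi$, the corresponding plan $\pi'$ has the same support as $\pi$ and the same mass in each cube. Consequently
$$\mathcal W_1(\nu_\pi,\nu_{\pi'})\le h\|\pi-\pi'\|_1\le h\sigma\sqrt s\,|\xi-\xi'|,$$
and each coordinate of $\Phi$ has a gradient of norm at most $h\sigma\sqrt s$.

The Maurey-Pisier inequality [22, Theorem 2.2] implies that a Lipschitz map $\Phi$ into a finite-dimensional normed space satisfies $\mathbb E\|\Phi-\mathbb E\Phi\|\le2\,\mathbb E\|D\Phi(\xi)\tilde\xi\|$, where $\tilde\xi$ is an independent copy of $\xi$. Conditioning on $\xi$ and bounding a maximum of Gaussian variables, we get
$$\mathbb E\|\Phi-f\|_\infty\le2\ell h\sigma\,\mathbb E\sqrt s\le Cn^{-1/2-1/d}\log n .$$
By (3.1), the same bound holds for $\mathbb ER(\pi)$. By Markov's inequality, some $\xi$ satisfies both $s\le9n$ and $R(\pi)\le3\,\mathbb ER(\pi)$. ∎

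**Lemma 3.2 (Back to a continuum of types).** *Cut $\Theta$ into $J$ cubes $\Theta_\tau$ of side $w$ and centres $\theta_\tau$. Replacing $\frac1J\sum_\tau\delta_{\theta_\tau}\otimes\pi_\tau$ by $\sum_\tau\mu|_{\Theta_\tau}\otimes\pi_\tau$ preserves the second marginal $\nu$. It increases the regret by at most $Cw$ in $\mathcal L_{k,d}$, and by at most $d^2w^2$ in $\mathcal S_d$.*

*Proof.* The first bound follows from the Lipschitz dependence on $\theta$. In $\mathcal S_d$,
$$F-\min_xF=u(\theta)-\theta\cdot x+\tfrac12|x|^2+V(\nu,x),\qquad u(\theta)=\max_{x\in X}\big\{\theta\cdot x-\tfrac12|x|^2-V(\nu,x)\big\}.$$
The increase is therefore $\int u\,d\mu-\frac1J\sum_\tau u(\theta_\tau)$. The function $u$ is convex on $\mathbb R^d$, and $\Delta_i(\theta):=u(\theta+dw\,e_i)-u(\theta)$ lies in $[0,dw]$.

For $\|z\|_\infty\le w/2$, write $z$ as the average of the vectors $d\,z_ie_i$. Convexity gives
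$$u(\theta+z)+u(\theta-z)-2u(\theta)\le\frac1d\sum_{i=1}^d\big[\Delta_i(\theta)-\Delta_i(\theta-dw\,e_i)\big].$$
Along a row of $1/w$ centres in direction $e_i$, the $i$-th bracket telescopes to at most $d^2w$. Averaging over $z$ and $\tau$ proves the claim. ∎

**Lemma 3.3 (Searching over second marginals).** *Let $\mathcal F$ be one of our classes. If each $F\in\mathcal F$ has an $\varepsilon$-equilibrium whose second marginal has at most $s$ atoms, then $\log Q(\mathcal F,C\varepsilon)\le C\min(sL,\varepsilon^{-d})$.*

*Proof.* One query at $\nu$ determines $\min_{\gamma\in\Pi(\mu,\nu)}R(\gamma)$ and a minimiser, by solving the Monge-Kantorovich problem with cost $F(\cdot,\cdot,\nu)$. Gluing plans shows that this minimum is $(3+\sqrt d)$-Lipschitz in $\nu$. It thus suffices to query a $C\varepsilon$-net of the measures with at most $s$ atoms and return the best plan.

Take a regular grid of $N\asymp\varepsilon^{-d}$ points, listed so that consecutive points are within $\varepsilon$. Move each atom to a nearest grid point, then round the cumulative masses down to multiples of $1/N$. This costs at most $C\varepsilon$ in $\mathcal W_1$ and does not increase the number of atoms. There are at most $\min\{4^N,(N+1)^{2s}\}$ possible results. ∎

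*Proof of the upper bounds in Theorems 2.3 and 2.4.* In Lemma 3.2, take $J\asymp\varepsilon^{-k}$ for $\mathcal L_{k,d}$ and $J\asymp\varepsilon^{-d/2}$ for $\mathcal S_d$. Theorem 3.1 with $n=\lceil\max\{J,(L/\varepsilon)^\alpha\}\rceil$ gives a $C\varepsilon$-equilibrium that uses at most $9n$ strategies. After rescaling $\varepsilon$, Lemma 3.3 gives $\log Q\le C\min(nL,\varepsilon^{-d})$. This is the stated bound in each case. ∎

This algorithm is deterministic and chooses all its queries in advance.

## 4. Hiding a long path

The idea of hiding a path comes from [14], and that of indexing it by the words of a code from [23]. The map below is a finite version of the construction of Lin and Sternfeld [17]. We reveal its coordinates progressively, as in the zero-chain method of [11].

Call $H:\mathbb R^M\to\mathbb R^M$ a *$\delta$-chain* if the following holds for every integer $r\ge0$. Whenever $y_i\le\delta$ for all $i>r$, one has $H(y)=H(y_1,\dots,y_r,0,\dots,0)$, and $H_i(y)=0$ for all $i>r+2$.

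Let $\mathcal K\subset\mathbb R^M$ be the set of nonnegative vectors supported on at most two consecutive indices. Put $\delta_0=1/50$.

**Lemma 4.1 (A shift with approximate fixed points only at its end).** *There is an absolute constant $\Lambda\ge1$ such that, for every $M\ge4$, some map $G:\mathbb R^M\to\mathcal K$ has the following properties:*

1. *$\|G(y)\|_1\le1$ and $\|G(y)-G(y')\|_1\le\Lambda\|y-y'\|_\infty$;*
2. *$G$ is a $\delta$-chain for every $\delta\in(0,\delta_0]$;*
3. *if $\|G(y)-y\|_\infty\le\delta_0$, then $\max(y_{M-1},y_M)>\delta_0$.*

*Proof.* Let $e(u)$, $1\le u\le M$, be the piecewise affine path through the basis vectors $e(i)=e_i$. The points of $\mathcal K$ are the vectors $z=t\,e(u)$ with $t=\|z\|_1$. Put
$$v=\max(u-2,1),\qquad v'=\min(u+2,M),\qquad \tau_m=\min\{1,(10t-m)_+\}\quad(1\le m\le4).$$
Define $g(z)=\rho\,e(p)$, where
$$\rho=1-(\tau_1-\tau_3)(1-1/v),\qquad p=1+\tau_2(v-1)+\tau_4(v'-v).$$
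In particular $g(z)=e_1$ for $t\le1/10$.

As a function of $(t,u)$, the map $g$ is continuous, and its partial derivatives are bounded in $\ell^1$ by an absolute constant. Indeed, $v'-v\le4$, and while $\tau_2$ varies, the factor $v-1$ in $\partial_tp$ is offset by $\rho=1/v$. For $z'=t'e(u')$ we have
$$|t-t'|\le\|z-z'\|_1,\qquad t\min(|u-u'|,2)\le t\|e(u)-e(u')\|_1\le2\|z-z'\|_1 .$$
Since $g$ is bounded, and constant for $t\le1/10$, it is Lipschitz on $(\mathcal K,\ell^1)$ with an absolute constant.

We claim that $\|g(z)-z\|_1<1/10$ forces $t>0$ and $u>M-2$. If $\rho<1$, then $1/10<t<4/10$ and $v>1$, so that $p\le v=u-2$. The supports of $z$ and $g(z)$ are then disjoint, a contradiction. Hence $\rho=1$, $t>9/10$ and $p=v'$. If $u\le M-2$, then $p=u+2$ and the supports are again disjoint. This proves the claim.

Now set $G(y)=g(z(y))$, where
$$z_i(y)=\Big(y_i-\max\big\{\delta_0,\max_{|j-i|\ge2}y_j\big\}\Big)_+ .$$
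Two coordinates at distance at least $2$ cannot both be positive. So $z(y)\in\mathcal K$ and $\|z(y)-z(y')\|_1\le8\|y-y'\|_\infty$, which gives (1). Coordinates $y_i\le\delta_0$ do not affect $z(y)$, and $p\le u+2$, which gives (2).

Finally, suppose that $\|G(y)-y\|_\infty\le\delta_0$. All coordinates of $y$ outside the support of $G(y)$ are at most $\delta_0$. Thus $z_i(y)=(y_i-\delta_0)_+$ for all $i$, and $\|z(y)-G(y)\|_1\le4\delta_0<1/10$. The claim gives (3). ∎

We now hide the coordinates. For $1\le i\le M$, let $J_i$ be the set of the $n$ integers in $\{1,\dots,2n\}$ that have the parity of $i$. A *word* is a map $\omega_i:J_i\to\{1,\dots,q\}$. We represent it by the array $E_i\in\{0,1\}^{2n\times q}$ with ones at the positions $(j,\omega_i(j))$. For an array $s$, put
$$\|s\|=\frac1n\sum_{j,l}|s_{j,l}|,\qquad y_i(s)=\frac1n\sum_{j\in J_i}\Big(s_{j,\omega_i(j)}-\frac1q\sum_{l=1}^qs_{j,l}\Big).$$
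Then $\|E_i\|=1$ and $\|y(s)-y(s')\|_\infty\le\|s-s'\|$. Given $\delta$, call the family $\omega=(\omega_i)$ *separated* if any two of its words of the same parity agree in at most $\delta n$ places.

**Lemma 4.2 (The path has to be followed).** *Let $0<\delta\le\delta_0$ and $q\ge(4e/\delta)^2$. Fix a map $s:\mathcal P(X)\to[0,1]^{2n\times q}$. Take $p=e^{-2\delta^2n}$; if $\|s(\nu)\|\le4$ for all $\nu$, one may take $p=q^{-\delta n/2}$ instead. Suppose that $M=\lfloor(8p)^{-1/2}\rfloor\ge4$, let $H$ be a $\delta$-chain, and put*
$$\Psi(\nu)=\sum_{i=1}^MH_i\big(y(s(\nu))\big)E_i . \tag{4.1}$$
*Suppose that $\mathcal F$ contains a cost $F_\omega$ for each $\omega$, such that:*

- *$F_\omega(\cdot,\cdot,\nu)$ depends on $\omega$ only through $\Psi(\nu)$;*
- *if $\omega$ is separated and $\nu$ is the second marginal of an $\varepsilon$-equilibrium of $F_\omega$, then $y=y(s(\nu))$ satisfies $\|G(y)-y\|_\infty\le\delta_0$.*

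*Then $Q(\mathcal F,\varepsilon)>M/2-1$.*

*Proof.* Draw all letters $\omega_i(j)$ independently and uniformly. For fixed $\nu$ and $i$, the event $y_i(s(\nu))>\delta$ has probability at most $p$. For the first value of $p$, this is Hoeffding's inequality. For the second, $\sum_js_{j,\omega_i(j)}$ has mean at most $4n/q$, so Chernoff's bound gives $(4e/(\delta q))^{\delta n}\le q^{-\delta n/2}$.

The same Chernoff bound applies to the number of agreements between two words. Since $q^{-\delta n/2}\le e^{-2\delta^2n}$, the family fails to be separated with probability at most $M^2p$.

Consider a deterministic algorithm with queries $\nu_1,\dots,\nu_Q$, where $2Q\le M-2$. Let $\nu_{Q+1}$ be the second marginal of its output. Let $\mathcal B_r$ be the event that $y_i(s(\nu_r))>\delta$ for some $i>2(r-1)$.

By induction and the chain property, two families that share their first $2(r-1)$ words and avoid $\mathcal B_1,\dots,\mathcal B_{r-1}$ lead to the same $\nu_r$. Outside these events, $\nu_r$ therefore coincides with a measure independent of the remaining words. So $\mathcal B_r$ is the first event to occur with probability at most $Mp$.

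If $\omega$ is separated and $\mathcal B_{Q+1}$ does not occur, Lemma 4.1(3) shows that the algorithm fails. Its success probability is thus at most $M^2p+(Q+1)Mp\le1/4$. Averaging over the coins of a randomised algorithm completes the proof. ∎

## 5. From hidden paths to Cournot-Nash equilibria

We use the population to store a word, one letter in each of many small cells. The difficulty is to make it occupy all the cells, even when the players are identical. Types can only divide the population into blocks. Inside each block, we spread it out by a zero-sum inspection game.

### 5.1. The common construction

Let $N=512n$ and let $B$ divide $2n$. Place $2n+2N$ cubes of side $h$ in $X$, with disjoint interiors. There are $2n$ *main cells*, indexed by $j$, and $2N$ *test cells*, indexed by $(a,\pm)$ with $1\le a\le N$. Group the main cells into $B$ equal *blocks*, and the pairs of test cells into $B$ further equal blocks.

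The *core* of a cell is the concentric cube of side $h/2$. Each cell has a $4/h$-Lipschitz cutoff, written $\beta_j$ or $\beta_{a,\pm}$. It takes values in $[0,1]$, equals $1$ on the core and vanishes outside the interior of the cell. Let $\chi_\tau$ be the sum of the cutoffs of block $\tau$, and put
$$D(\nu)=\sum_{\tau=1}^{2B}\Big(\frac1{2B}-\int\chi_\tau\,d\nu\Big)_+\in[0,1].$$

Fix a small absolute constant $\kappa>0$, to be chosen in the next proof. We say that a cost $F_0$ *fills the blocks at level $\sigma$* if the following holds. For every $\nu$, every $\gamma\in\Pi(\mu,\nu)$ and every $\nu'$ giving mass $1/(2B)$ to the cores of each block, some $\gamma'\in\Pi(\mu,\nu')$ satisfies
$$\int F_0(\theta,x,\nu)\,d(\gamma-\gamma')\ge\sigma\big(D(\nu)^2-\kappa\big). \tag{5.1}$$

**Theorem 5.1 (Planting the path).** *Suppose that $F_0$ fills the blocks at level $\sigma$, and that $n$ and $h/\sigma$ exceed a large constant. Suppose also that either $B=2n$ or $\sigma\sqrt n\le c_0h$, where $c_0$ is a small absolute constant. Then there are functions $V_\omega(\nu,x)$, $2/3$-Lipschitz in each variable, such that every class $\mathcal F$ containing all the costs $F_0+V_\omega$ satisfies*
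$$\log Q(\mathcal F,\kappa\sigma)\ge c\,n\log(h/\sigma).$$

*Proof.* We take $V_\omega=U+\sigma Z$, where $U$ is the inspection game and $Z$ carries the words.

*Step 1: the inspection game.* There is an $N\times2n$ sign matrix $A_0$ such that
$$\tfrac1N\|A_0z\|_1\ge\tfrac14|z|\qquad\text{for all }z\in\mathbb R^{2n}.$$
This is a standard form of Kashin's theorem [15]. Indeed, for random signs and $|z|=1$, the left side has mean at least $1/\sqrt3$ by Khintchine's inequality. By symmetrisation and the contraction principle [16, Theorem 4.12], its expected maximal deviation from the mean on the sphere is at most $4\sqrt{2n/N}=1/4$.

Let $P$ be the projection of $\mathbb R^{2n}$ that subtracts the average on each main block, and put $A=\frac12A_0P$. The entries of $A$ lie in $[-1,1]$, its rows sum to zero, and
$$\frac1N\|Am\|_1\ge\frac{\|Pm\|_1}{8\sqrt{2n}}\qquad\text{for all }m\in\mathbb R^{2n}. \tag{5.2}$$
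With $\zeta_a=\beta_{a,+}-\beta_{a,-}$ and $m_j=\int\beta_j\,d\nu$, define
$$U(\nu,x)=16\sigma\sqrt{2n}\sum_{a,j}A_{aj}\Big(\beta_j(x)\int\zeta_a\,d\nu-\zeta_a(x)\,m_j\Big).$$
Clearly $\int U(\nu,\cdot)\,d\nu=0$.

A combination of the cutoffs with coefficients in $[-1,1]$ is bounded by $1$ and is $4/h$-Lipschitz. So $U$ is $C\sigma\sqrt n/h$-Lipschitz in each variable. Moreover $U=0$ if $B=2n$. Under either hypothesis, $U$ is $1/3$-Lipschitz.

*Step 2: the words.* Put $\delta=1/100$, $r=24\Lambda\sigma$ and $q+1=\lfloor h/(4r)\rfloor^d$. Since $h/\sigma$ is large, $q\ge(4e/\delta)^2$. In the core of main cell $j$, choose disjoint open balls of radius $r$, with centres $x_{j,0},\dots,x_{j,q}$. Set
$$b_{j,l}(x)=\Big(1-\frac{|x-x_{j,l}|}{r}\Big)_+,\qquad m_{j,l}=\int b_{j,l}\,d\nu .$$
For $l\ge1$, let $s_{j,l}(\nu)=\min(1,4n\,m_{j,l})$. The balls are disjoint, so
$$\|s(\nu)\|\le4,\qquad \|s(\nu)-s(\nu')\|\le\frac4r\,\mathcal W_1(\nu,\nu').$$

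Define $\Psi$ by (4.1), with $H=G$ and $p=q^{-\delta n/2}$. Adjoin the entries $\Psi_{j,0}=j/(2n)$, and set
$$Z(\nu,x)=\sum_{j=1}^{2n}\Big(\beta_j(x)\max_{0\le l\le q}\Psi_{j,l}(\nu)-\sum_{l=0}^qb_{j,l}(x)\Psi_{j,l}(\nu)\Big)\ge0 .$$
This function is $2/r$-Lipschitz in $x$ and $8\Lambda/r$-Lipschitz in $\nu$. Hence $\sigma Z$ is $1/3$-Lipschitz in each variable.

*Step 3: a profitable deviation.* Let $\gamma\in\Pi(\mu,\nu)$ be a $\kappa\sigma$-equilibrium of $F_0+V_\omega$. For each $j$, choose $l(j)\in\{0,\dots,q\}$ maximising $\Psi_{j,l}(\nu)$. Let $\nu'$ give mass $1/(4n)$ to each $x_{j,l(j)}$. For each $a$, let it give mass $1/(2N)$ to the centre of the test cell $(a,\operatorname{sign}(Am)_a)$, with either sign if $(Am)_a=0$.

Then $\int Z(\nu,\cdot)\,d\nu'=0$. By (5.2) and the zero row sums of $A$, we also have $\int U(\nu,\cdot)\,d\nu'\le-\sigma\|Pm\|_1$. Comparing $\gamma$ with the plan $\gamma'$ of (5.1) gives
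$$\kappa\sigma\ge R(\gamma)\ge\sigma\Big(D(\nu)^2-\kappa+\|Pm\|_1+\int Z(\nu,\cdot)\,d\nu\Big).$$
The block masses $\int\chi_\tau\,d\nu$ sum to at most $1$, so their total absolute deviation from $1/(2B)$ is at most $2D(\nu)$. With $\eta=2\kappa+2\sqrt{2\kappa}$, we obtain
$$\sum_j\Big|m_j-\frac1{4n}\Big|\le\eta,\qquad \int Z(\nu,\cdot)\,d\nu\le\eta. \tag{5.3}$$

*Step 4: reading the equilibrium.* Suppose that $\omega$ is separated, and put $y=y(s(\nu))$. The vector $G(y)$ has at most one nonzero coordinate of each parity. Let $g_j$ be the value of the one with the parity of $j$, or $0$ if there is none.

Row $j$ of $\Psi$ consists of $j/(2n)$, $g_j$ and zeros. So cell $j$ contributes at least
$$\Big|g_j-\frac j{2n}\Big|\,\big(m_j-m_{j,l(j)}\big)$$
to $\int Z\,d\nu$. At most $4n\sqrt\eta+2$ indices satisfy $|g_j-j/(2n)|<\sqrt\eta$. Apply the first bound of (5.3) to these indices and the second to the others. This gives $\sum_j(m_j-m_{j,l(j)})\le C(\sqrt\eta+1/n)$, with $C$ absolute.

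Let $s^*_{j,l}=\mathbf 1_{\{l=l(j)\}}$ for $1\le l\le q$. Then
$$\|s(\nu)-s^*\|\le4\sum_j\Big(\Big|m_j-\frac1{4n}\Big|+2\big(m_j-m_{j,l(j)}\big)\Big)\le C\big(\sqrt\eta+1/n\big).$$

Up to an error $1/q$, the number $y_i(s^*)$ is the proportion of $j\in J_i$ with $l(j)=\omega_i(j)$. If $G_i(y)>0$, this equality holds when $j/(2n)<G_i(y)$ and fails when $j/(2n)>G_i(y)$. The proportion is then within $1/n$ of $G_i(y)$. If $G_i(y)=0$, the equality requires $\omega_i(j)=\omega_{i'}(j)$, where $i'$ is the index of the same parity with $G_{i'}(y)>0$. The proportion is then at most $\delta$. Therefore
$$\|G(y)-y\|_\infty\le\delta+1/q+C\big(\sqrt\eta+1/n\big)\le\delta_0$$
for $\kappa$ small and $n$ large. Lemma 4.2 gives $\log Q\ge cn\log q$, as required. ∎

It remains to choose $F_0$. In each case below, the accuracies $\varepsilon=\kappa\sigma$ form a sequence that tends to zero with bounded successive ratios. This suffices, because $Q$ is nonincreasing in $\varepsilon$. Note also that $Q(\mathcal L_{k,d},\varepsilon)$ is nondecreasing in $k$, since a cost may ignore coordinates of the type.

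### 5.2. Identical players

Let $k=0$, $B=1$, $h\asymp n^{-1/d}$ and $\sigma=c_0h/\sqrt n$. With $a_\tau=\int\chi_\tau\,d\nu$, take
$$F_0(x,\nu)=2\sigma\sum_{\tau=1}^2(a_\tau-1)\chi_\tau(x).$$
This is $1/3$-Lipschitz for large $n$. The left side of (5.1) equals
$$2\sigma\sum_\tau(a_\tau-1)\big(a_\tau-\tfrac12\big)=2\sigma\sum_\tau\big(a_\tau-\tfrac12\big)^2+\sigma(1-a_1-a_2)\ge\sigma D(\nu)^2 .$$
Here $\varepsilon\asymp n^{-1/\alpha}$ and $h/\sigma\asymp\sqrt n$. Theorem 5.1 gives $\log Q\ge c\,\varepsilon^{-\alpha}L$, which completes the proof of Theorem 2.3(3).

### 5.3. Heterogeneous players

Let $1\le k\le d$. For a large multiple $u$ of $4$, cut $\Theta$ into $u^k=2B=4n$ equal cubes $\Theta_\tau$. Take $h\asymp u^{-k/d}$ and $\sigma=c_1/u$, with $c_1$ small.

Choose $Cu$-Lipschitz functions $0\le\varphi_\tau\le\mathbf 1_{\Theta_\tau}$ with $\sum_\tau\int\varphi_\tau\,d\mu\ge1-\kappa$, and set
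$$F_0(\theta,x)=-\sigma\sum_\tau\varphi_\tau(\theta)\chi_\tau(x).$$
For $c_1$ small, $F_0$ is $1/3$-Lipschitz in each variable and $h/\sigma$ is as large as required. Let $\gamma'$ send $\Theta_\tau$ to block $\tau$. Then $\int F_0\,d\gamma'\le-\sigma(1-\kappa)$, whereas
$$\int F_0\,d\gamma\ge-\sigma\sum_\tau\min\Big(\frac1{2B},\int\chi_\tau\,d\nu\Big)=-\sigma\big(1-D(\nu)\big).$$
Since $D\ge D^2$, (5.1) holds. We have $n\asymp\varepsilon^{-k}$ and $h/\sigma\asymp\varepsilon^{-(1-k/d)}$. Theorem 5.1 gives the remaining lower bounds of Theorem 2.3.

### 5.4. The quadratic cost

For a large multiple $u$ of $4$, cut $\Theta=X$ into $u^d=2B$ cubes $\Theta_\tau$ of side $w=1/u$ and centres $\theta_\tau$. Place the cells of block $\tau$ within distance $\rho w$ of $\theta_\tau$, where $\rho$ is a small constant. Take
$$F_0(\theta,x)=\tfrac12|\theta-x|^2-d\,w^2\sum_\tau\chi_\tau(x).$$

For $\theta\in\Theta_\tau$, put $f(\theta)=\frac12|\theta-\theta_\tau|^2-d\,w^2$ and $\Delta(\theta)=\operatorname{dist}(\theta,\partial\Theta_\tau)$. On the cores of block $\tau$, we have $F_0(\theta,\cdot)\le f(\theta)+C\rho w^2$. For every $x$,
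$$F_0(\theta,x)\ge f(\theta)+w\Delta(\theta)\big(1-\chi_\tau(x)\big)-C\rho w^2. \tag{5.4}$$
To check this, distinguish three cases.

- If $x$ lies in no cell, then $F_0\ge0\ge f+w\Delta$.
- If $x$ lies in block $\tau$, then $F_0\ge f+d\,w^2(1-\chi_\tau(x))-C\rho w^2$, and $\Delta\le w$.
- If $x$ lies in another block $\tau'$, then $|\theta-\theta_{\tau'}|^2\ge r_0^2:=|\theta-\theta_\tau|^2+2w\Delta$, because $\Theta_\tau$ lies on one side of the bisector. Hence $|\theta-x|^2\ge r_0^2-2\rho wr_0$, and $r_0\le Cw$.

Let $\gamma'$ send $\Theta_\tau$ to block $\tau$. Put $t=\kappa/(4d)$, so that $\mu\{\Delta<tw\}\le\kappa/2$. Integrating (5.4) gives
$$\int F_0\,d(\gamma-\gamma')\ge tw^2\big(D(\nu)-\kappa/2\big)-C\rho w^2 .$$
For $\rho$ small, $F_0$ therefore fills the blocks at level $\sigma=tw^2$.

If $d\ge2$, take $2n=B$ and $h\asymp w$. Then $n\asymp\varepsilon^{-d/2}$ and $h/\sigma\asymp\varepsilon^{-1/2}$.

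If $d=1$, take $2n=B\lfloor c_1u^{1/3}\rfloor$ and $h=c\rho/n$, with $c$ small enough for the cells to fit. Then $\sigma\sqrt n/h\le Cc_1^{3/2}\le c_0$ for $c_1$ small. Now $n\asymp\varepsilon^{-2/3}$ and $h/\sigma\asymp\varepsilon^{-1/3}$.

In both cases $w^2/h\to0$, so $F_0+V_\omega\in\mathcal S_d$ for large $u$. Theorem 5.1 completes the proof of Theorem 2.4.

## 6. Best-reply iteration beyond contraction

This section proves Theorem 2.5.

### 6.1. Upper bounds

By (2.1), the map $\mathcal T\nu=(T_\nu)_\#\mu$ is $\lambda$-Lipschitz for $\mathcal W_1$, and the plan $(\mathrm{id},T_\nu)_\#\mu$ has regret at most $(1+\sqrt d)\lambda\,\mathcal W_1(\nu,\mathcal T\nu)$. If $\lambda<1$, it suffices to iterate $\mathcal T$ for $CL$ steps.

If $\lambda=1$, iterate the $(1-\varepsilon)$-contraction $\nu\mapsto(1-\varepsilon)\mathcal T\nu+\varepsilon\mu$. This is the fixed-step Halpern scheme, see [12]. After $CL/\varepsilon$ steps, $\mathcal W_1(\nu,\mathcal T\nu)\le C\varepsilon$, and we rescale $\varepsilon$.

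For any $\lambda$, best replies are unique and hence continuous in $\nu$. Brouwer's theorem on $X^J$ therefore gives an exact equilibrium with at most $J$ atoms for $J$ equally likely types. Lemmas 3.2 and 3.3, with $J\asymp\varepsilon^{-d/2}$, yield $\log Q\le C\varepsilon^{-d/2}L$.

### 6.2. A chain that barely expands

Let $\lambda>1$. Choose $t\in(0,1)$ with $1+t\Lambda\le\sqrt\lambda$. Put $\delta=t\delta_0/9$ and $q=\lceil(4e/\delta)^2\rceil$. Define
$$S_i(y)=\Big(y_i-\max\big\{\delta,\max_{j\ne i,\ j\equiv i\ (2)}y_j\big\}\Big)_+,\qquad H=(1-t)S+tG .$$
Both $S$ and $H$ are $\delta$-chains.

On each parity class, $s\mapsto S(y(s))$ is continuous and piecewise affine. On each piece it has at most one nonzero coordinate, equal to $y_i(s)-\delta$ or to $y_i(s)-y_j(s)$. These functions involve only the rows of that parity, with coefficients of absolute value at most $1/n$. Adding the two parities gives $\|S(y(s))-S(y(s'))\|_1\le\|s-s'\|$. Hence
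$$\|H(y(s))-H(y(s'))\|_1\le\sqrt\lambda\,\|s-s'\|. \tag{6.1}$$

We also claim that
$$\|H(y)-y\|_\infty\le3\delta\quad\Longrightarrow\quad\|G(y)-y\|_\infty\le\delta_0. \tag{6.2}$$
Fix a parity class. Let $i$ maximise $y$ on it, so that $S(y)$ vanishes at its other indices. Let $j$ be the index of this class at which $G(y)$ is nonzero, with $j=i$ if there is none.

- If $j=i$, the other coordinates of $y$ in the class are at most $3\delta$, and $y_i\ge-3\delta$. So $|S_i-y_i|\le3\delta$, and $t|S_i-G_i|=|S_i-H_i|\le6\delta$.
- If $j\ne i$, then $S_i\le y_i-y_j\le(1-t)S_i-tG_j+6\delta$. So $t(S_i+G_j)\le6\delta$.

Thus $\|S(y)-G(y)\|_\infty\le6\delta/t$, and $\|G(y)-y\|_\infty\le9\delta/t=\delta_0$.

### 6.3. Realising the chain by best replies

Translate $\Theta=X$ to $[-\frac12,\frac12]^d$. In its interior, choose $2nq$ disjoint closed balls of radius $h\asymp n^{-1/d}$ that avoid the origin, with centres $\theta_{j,l}$.

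Let $\psi\ne0$ be smooth, radial, nondecreasing in the radius and supported in the unit ball, with $\|D^2\psi\|\le\eta$ for a small constant $\eta$. Put $\psi_{j,l}(\theta)=h^2\psi((\theta-\theta_{j,l})/h)$ and $a=(1+1/\sqrt d)^{-1}$. For $z\in[0,1]^{2n\times q}$, define on $\mathbb R^d$
$$u_z(\theta)=a\Big(\tfrac12|\theta|^2+\sum_{j,l}z_{j,l}\psi_{j,l}(\theta)\Big),\qquad T^z=\nabla u_z,\qquad V_z(x)=u_z^*(x)-\tfrac12|x|^2,$$
where $u_z^*$ is the Legendre transform. We have
$$a(1-\eta)I\le DT^z\le a(1+\eta)I. \tag{6.3}$$

The map $T^z/a$ is the identity outside the balls. It maps each ball onto itself, moving points radially outwards. So $T^z(\Theta)=a\Theta$ lies in the interior of $X$, and $T^z$ is the best reply for the cost $\frac12|\theta-x|^2+V_z(x)$.

For $\eta$ small, (6.3) gives $0<D^2V_z\le(2/\sqrt d)I$. Since $\nabla V_z(0)=0$, the function $V_z$ is convex and $1$-Lipschitz on $X$.

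Put $v=a\int|\nabla\psi_{j,l}|\,d\theta$. This does not depend on $(j,l)$, and $nv\asymp h$. Then
$$\|T^z-T^{z'}\|_{L^1(\mu)}=nv\,\|z-z'\|. \tag{6.4}$$

The radial shape allows us to recover $z$ with no loss in the constant. The cones $\phi_{j,l}(x)=(ah-|x-a\theta_{j,l}|)_+$ are $1$-Lipschitz and have disjoint supports. For $\theta$ in ball $(j,l)$,
$$\phi_{j,l}(T^z\theta)=a\big(h-|\theta-\theta_{j,l}|-z_{j,l}|\nabla\psi_{j,l}(\theta)|\big).$$
Hence $\int\phi_{j,l}\,d(T^z_\#\mu)=I_0-vz_{j,l}$, where $I_0$ does not depend on $z$. Let $s_{j,l}(\nu)$ be the truncation to $[0,1]$ of $(I_0-\int\phi_{j,l}\,d\nu)/v$. Then
$$s(T^z_\#\mu)=z,\qquad nv\,\|s(\nu)-s(\nu')\|\le\mathcal W_1(\nu,\nu'). \tag{6.5}$$

Define $\Psi$ by (4.1), with the chain $H$ of Section 6.2 and $p=e^{-2\delta^2n}$. On each parity class, the coordinates of $H(y(s(\nu)))$ are nonnegative and sum to at most $1$. So $\Psi(\nu)\in[0,1]^{2n\times q}$, and we may set $V(\nu,\cdot)=V_{\Psi(\nu)}$.

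By (6.1), (6.4) and (6.5), inequality (2.1) holds with constant $\sqrt\lambda$. The Legendre transform does not increase uniform distances, so (6.1) and (6.5) also give
$$\|V(\nu,\cdot)-V(\nu',\cdot)\|_\infty\le Ch^2\|\Psi(\nu)-\Psi(\nu')\|_\infty\le Ch\,\mathcal W_1(\nu,\nu').$$
For large $n$, the cost therefore belongs to $\mathcal C_d(\lambda)$.

We next check the constants of [10]. By (6.3), we may take $1+\lambda_0=1/(a(1+\eta))$ and $M_0=(a(1-\eta))^{-d}$. Since $\nabla V_z=(T^z)^{-1}-\mathrm{id}$, the change of variables $x=T^z\theta$ gives
$$\int_X|\nabla V_z-\nabla V_{z'}|\,dx\le\frac{(a(1+\eta))^d}{a(1-\eta)}\,\|T^z-T^{z'}\|_{L^1(\mu)} .$$
Consequently, for $\eta$ small,
$$\frac{M_0C_0}{1+\lambda_0}\le\Big(\frac{1+\eta}{1-\eta}\Big)^{d+1}\sqrt\lambda\le\lambda .$$

Finally, let $\varepsilon=\frac12(\delta nv)^2\asymp n^{-2/d}$, and let $\gamma\in\Pi(\mu,\nu)$ be an $\varepsilon$-equilibrium. Strong convexity in $x$ gives
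$$\varepsilon\ge\tfrac12\int|x-T_\nu(\theta)|^2\,d\gamma\ge\tfrac12\,\mathcal W_1\big(\nu,(T_\nu)_\#\mu\big)^2 .$$
By (6.5), $\|s(\nu)-\Psi(\nu)\|\le\delta$. Put $y=y(s(\nu))$. If $\omega$ is separated, then $|y_i(\Psi(\nu))-H_i(y)|\le\delta+1/q\le2\delta$ for every $i$. Hence $\|H(y)-y\|_\infty\le3\delta$.

By (6.2), Lemma 4.2 applies and gives $\log Q\ge cn\ge c\,\varepsilon^{-d/2}$. Monotonicity extends this to all small $\varepsilon$, which proves Theorem 2.5. ∎

## References

1. I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* 199 (1994).
2. I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884.
3. Y. Azrieli, E. Shmaya, Lipschitz games, *Math. Oper. Res.* 38 (2013).
4. Y. Babichenko, Query complexity of approximate Nash equilibria, *J. ACM* 63 (2016).
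5. J. Backhoff-Veraguas, X. Zhang, Dynamic Cournot-Nash equilibrium: the non-potential case, arXiv:2202.13813.
6. N. S. Bakhvalov, On the approximate calculation of multiple integrals, *Vestnik Moskov. Univ.* (1959).
7. E. Bayraktar, I. Ekren, L. Vy, Z. Zhang, Kullback-Leibler mirror-prox for measure-valued variational inequalities and mean-field equilibria, arXiv:2608.10293.
8. A. Blanchet, G. Carlier, From Nash to Cournot-Nash equilibria via the Monge-Kantorovich problem, arXiv:1404.5485.
9. A. Blanchet, G. Carlier, Optimal transport and Cournot-Nash equilibria, arXiv:1206.6571.
10. A. Blanchet, G. Carlier, Remarks on existence and uniqueness of Cournot-Nash equilibria in the non-potential case, arXiv:1405.1354.
11. Y. Carmon, J. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).
12. J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698.
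13. P. W. Goldberg, M. J. Katzman, Lower bounds for the query complexity of equilibria in Lipschitz games, arXiv:2107.03898.
14. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989).
15. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).
16. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
17. P. K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985).
18. R. J. Lipton, E. Markakis, A. Mehta, Playing large games using simple strategies, *Proc. ACM EC* (2003).
19. A. Mas-Colell, On a theorem of Schmeidler, *J. Math. Econom.* 13 (1984).
20. M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Ann. Statist.* 28 (2000).
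21. L. Nenna, B. Pass, A note on Cournot-Nash equilibria and optimal transport between unequal dimensions, arXiv:2209.14888.
22. G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* 1206, Springer, 1986.
23. A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, *Proc. FOCS* (2016).
24. D. Schmeidler, Equilibrium points of nonatomic games, *J. Statist. Phys.* 7 (1973).
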